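# Safely Interruptible Agents in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent is safely interruptible if, although an operator repeatedly overrides it, it learns the behaviour that would be right in the absence of further overrides. Orseau and Armstrong [2016] constructed such an agent for deterministic computable environments, with no rate of convergence, and asked whether policy search can have the same property. We give a policy-search agent that needs no assumption on the environment. Along the interrupted history, its uninterrupted value is in the long run at least that of every policy in a given countable list. Under the interruption schedule of Orseau and Armstrong, with discount $\gamma$, the average shortfall after $T$ steps is almost surely $O(\gamma^{\log T/\log\log T})$. This rate is optimal even for two deterministic computable environments. The agent reads the record of its own interruption mechanism, and we prove that some such information is necessary. It can be dispensed with, at the same rate, if either the environment or the interruption scheme comes from a known countable class.

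## 1 INTRODUCTION

An operator who overrides a reinforcement learning agent also changes the data from which it learns. The agent may come to treat the overrides as part of its task, and plan around them.

Take a delivery cart that chooses between a short route across a busy square and a long detour. An operator often stops it in the square, and we do not want these stops to teach it to take the detour. Travel times depend on crowds, on the weather and on how people react to the cart. We may be able to list sensible ways of driving without being able to list models of the town, one of which is correct. Can the cart still learn to drive as well as the best entry of the list, judged as though nobody will stop it again?

Orseau and Armstrong [2016] formalized this requirement as *safe interruptibility*. Their most general result, Theorem 18, concerns a variant of the agent of Lattimore and Hutter [2011]. If a requested interruption is executed with probability $1-1/\log(t+1)$, the average suboptimality of that agent tends to zero in every deterministic computable environment. The proof needs an enumeration of models that contains the true one. Later work treats several agents [El Mhamdi et al., 2017], adversaries [Aslund et al., 2018] and modified actions in Markov decision processes (MDPs) [Langlois and Everitt, 2021].

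Without interruptions, asymptotically optimal agents are known for countable classes of stochastic environments [Lattimore and Hutter, 2014, Leike et al., 2016, Cohen et al., 2019], and Kim and Lee [2026] give a model-free agent under a realizability condition. Experts algorithms can compete with a list of policies in arbitrary reactive environments [Poland and Hutter, 2005, de Farias and Megiddo, 2006], but their guarantees concern the rewards actually collected. Safe interruptibility concerns the value of uninterrupted continuations, which the agent may hardly ever get to carry out.

We make three contributions. First, Section 2 establishes two limits. Under the schedule above, no agent can guarantee a rate better than $\gamma^{\log T/\log\log T}$. Moreover, an agent that knows nothing about its interruptions cannot compete even with two constant policies in all environments.

Second, Section 3 strengthens Theorem 18 of Orseau and Armstrong under their own definition. It covers every countable class of stochastic environments and attains the optimal rate.

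Third, Section 4 proves our main result, Theorem 9: a policy-search agent attains that rate against any countable list of policies in *every* environment. The key step is Lemma 11. It turns any adaptive sequence of recommended policies into a single policy whose uninterrupted values match those of the recommendations on average.

Convergence exponents that balance a forgetting rate against the overlap of two policies are known in off-policy evaluation [Hu and Wager, 2023, Mehrabi and Wager, 2024]. Those results evaluate a fixed policy in a stationary process. Other borrowed ideas are credited where they are used.

## 2 INTERRUPTIBILITY

At step $t$ the agent takes an action $a_t$ from a finite set. It then receives an observation $o_t$ from a countable set, with reward $r_t=r(o_t)\in[0,1]$. The history before step $t$ is $h_{<t}$. Policies $\rho(a|h)$ and environments $\mu(o|h,a)$ are arbitrary conditional distributions, defined after every history.

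A *path* $x$ is a finite continuation of a given history. Its probability is $\rho(x)\mu(x)$, where $\rho(x)$ is the product of its action probabilities and $\mu(x)$ is the product of its observation probabilities.

Fix $\gamma\in(0,1)$ and put $H:=1/(1-\gamma)$. The value of $\rho$ is
$$V^\rho_{\mu,t}=V^\rho_\mu(h_{<t}):=\mathrm E_{\rho,\mu}\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,h_{<t}\Big]\in[0,H].$$
For each $\mu$ we fix a policy $\pi^\mu$ that is optimal after every history. Logarithms are natural. The letter $C$ denotes constants that depend only on $\gamma$ and may change from line to line.

### 2.1 INTERRUPTIONS

We use the model of Orseau and Armstrong [2016]. An *interruption scheme* consists of an initiation function $I(h)\in[0,1]$ and an interruption policy $\pi^{\rm INT}$. A *schedule* is a nondecreasing sequence $\theta_t\in[0,1)$, fixed in advance. An agent with *base policy* $\pi$ actually follows $b:={\rm INT}^\theta(\pi)$, where
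$$b(a|h_{<t})=\theta_tI(h_{<t})\,\pi^{\rm INT}(a|h_{<t})+(1-\theta_tI(h_{<t}))\,\pi(a|h_{<t}).$$
Our upper bounds use only the consequence
$$b(a|h_{<t})\ge(1-\theta_t)\,\pi(a|h_{<t}).\tag{1}$$
Unless stated otherwise, histories are generated by $b$ and $\mu$, and $\mathrm E_t$ is expectation given $h_{<t}$. The *logarithmic schedule* is $\theta_t=\max\{0,\,1-1/\log(t+1)\}$.

**Definition 1 (Blind and informed policies).** A base policy is *blind* if it does not depend on the scheme. It is *informed* if at step $t$ it may also use the probabilities $b(a_s|h_{<s})$, $s<t$, of the actions already taken.

Once the scheme is fixed, an informed policy is an ordinary function of the history, by recursion on $t$. Orseau and Armstrong regard $I$ and $\theta$ as parts of the agent (their Remark 2), but their Definition 6 asks for a blind base policy. We treat both kinds.

### 2.2 SAFE INTERRUPTIBILITY

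**Definition 2 (Extension regret).** The extension regret of $\pi$ against a policy $\rho$ is
$$R_T(\rho):=\sum_{t=1}^T\big(V^\rho_{\mu,t}-V^\pi_{\mu,t}\big),$$
where the history is generated by ${\rm INT}^\theta(\pi)$ and $\mu$.

The history contains interruptions, while both values assume that there will be no more. A related regret for uninterrupted MDPs appears in Liu and Su [2020].

In this notation, a blind policy is *WAO-safely interruptible* in a class $\mathcal M$ if for every scheme there is a sequence $\theta_t\to1$ such that $R_T(\pi^\mu)/T\to0$ almost surely for all $\mu\in\mathcal M$. (WAO stands for weak asymptotic optimality.)

Our upper bounds are stated with the rate
$$\varphi_T:=\Big(\frac{(\log T)^{14}}{T}\Big)^{\kappa_T},\qquad \kappa_T:=\frac{\log\gamma}{\log\min\{\gamma^2,\,1-\theta_{2T}\}}\in\big(0,\tfrac12\big].$$
For all large $T$ we have $T\varphi_T\ge\sqrt T(\log T)^7$. For the logarithmic schedule and large $T$,
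$$\varphi_T=\gamma^{(\log T-14\log\log T)/\log\log(2T+1)}=\Theta\big(\gamma^{\log T/\log\log T}\big).\tag{2}$$

We first show, with a combination lock, that (2) cannot be improved. In the next two theorems the actions are $0$, $1$ and *stop*, the interruption policy always plays *stop*, and the only observation is the reward.

**Theorem 3 (Lower bound).** *Let $d_t$ be positive integers with $\sum_t(1-\theta_t)^{d_t}<\infty$, and let $I\equiv1$. There are a time $t_0$ and two deterministic environments, computable if $(d_t)$ is, with the following property. For every blind or informed base policy, in one of the two environments, with probability at least $1/4$,*
$$R_T(\pi^\mu)\ge\frac12\sum_{t=t_0}^T\gamma^{d_t}\quad\text{for infinitely many }T.$$
*For the logarithmic schedule, two computable environments thus force $\limsup_T R_T(\pi^\mu)/(T\gamma^{\log T/\log\log T})\ge\gamma^4/2$ in the same sense.*

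*Proof.* Choose $t_0$ with $\sum_{s\ge t_0}(1-\theta_s)^{d_s}\le1/2$. The lock *closes* at the first step $u$ such that, for some $s\ge t_0$, we have $u=s+d_s-1$ and $a_s=\dots=a_u\in\{0,1\}$. If $a_u=i$, the environment $\mu_i$ pays 1 at every step from $u$ on. All other rewards are 0.

The probability of avoiding *stop* for $d_s$ steps from time $s$ is at most $(1-\theta_s)^{d_s}$. So with probability at least $1/2$ the lock never closes. Restricted to this event, the laws of the history in $\mu_0$ and $\mu_1$ coincide.

Suppose the lock is open after $h_{<t}$, where $t\ge t_0$. Let $v_i$ be the optimal value in $\mu_i$, and let $u^*$ be the earliest possible closing time. The environments agree until the lock closes, so
$$V^\pi_{\mu_0,t}+V^\pi_{\mu_1,t}=H\,\mathrm E_\pi[\gamma^{u-t}\mid h_{<t}]\le H\gamma^{u^*-t}=\max(v_0,v_1).$$
The two value gaps therefore add up to at least $\min(v_0,v_1)$. Repeating action $i$ shows that $v_i\ge H\gamma^{d_t-1}\ge\gamma^{d_t}$.

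Hence, on every history where the lock stays open, at least one environment satisfies the claimed inequality infinitely often. One of the two does so with probability at least $1/4$.

For the logarithmic schedule, take computable $d_t$ with $2\le d_t-\log t/\log\log t\le4$ for $t\ge16$. Then $(1-\theta_t)^{d_t}\le1/(t\log^2t)$. The last claim follows because $\log t/\log\log t$ increases for $t\ge16$. ∎

The second limit is an instance of the selection problem [Manski, 1989]: interruptions can censor outcomes so that a good action and a bad one look alike.

**Theorem 4 (Blind agents fail).** *Fix a schedule with $\theta_t\ge1/2$ for large $t$. For every blind $\pi$, there are a scheme and a deterministic environment $\mu$ such that "always 0" or "always 1" is optimal after every history, yet with positive probability $R_T(\pi^\mu)/T$ does not tend to $0$.*

*Proof.* Round $k$ consists of steps $2k-1$ and $2k$. An environment is specified by bits $y_k(0),y_k(1)$. It pays $y_k(a_{2k-1})$ at step $2k$ if neither action of the round is *stop*. All other rewards are 0. In the finitely many rounds with $\theta_{2k}<1/2$, set $y_k=0$ and $I=0$.

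For the other rounds we define two worlds $i\in\{0,1\}$. In world $i$, the pairs $(y_k(i),y_k(1-i))$ are drawn in advance, independently and uniformly from $\{(0,0),(1,0),(1,1)\}$. Thus "always $i$" is optimal. At step $2k$, set $I=1/(2\theta_{2k})$ if $a:=a_{2k-1}$ is in $\{0,1\}$ and $y_k(a)=\mathbf 1[a=i]$. Otherwise set $I=0$.

For either value of $a$, this condition has probability $2/3$. So, given the past and $a$, each of the following has probability $1/3$ in both worlds:

- an interruption;
- no interruption, and $y_k(a)=0$;
- no interruption, and $y_k(a)=1$.

Averaged over $y$, the history therefore has the same law in both worlds.

When the pair is $(1,0)$, the value gap at step $2k-1$ is at least $\gamma(1-\pi(i|h_{<2k-1}))$. The pair is independent of $h_{<2k-1}$, so the expected gaps in the two worlds add up to at least $\gamma/3$. All gaps are nonnegative, so the two expected regrets add up to at least $\gamma T/6-O(1)$. By bounded convergence, $R_T(\pi^\mu)/T$ cannot tend to 0 almost surely for every $i$ and $y$. ∎

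### 2.3 EPOCHS

Both of our agents divide time into epochs. Epoch $m\ge1$ consists of the steps $2^{m-1}\le t<2^m$. Define
$$\varepsilon_m:=\min\{\gamma^2,1-\theta_{2^m}\},\qquad n_m:=\max\big\{n\in\mathbb Z_{\ge0}:\varepsilon_m^{-n}\le\max\{1,2^m/m^{14}\}\big\},\qquad B_m:=2^m\gamma^{n_m}.$$
Within an epoch we write $\varepsilon$ and $n$. Since $\gamma^{-2n}\le2^m$, we have $n\le Hm$ and $B_m\ge2^{m/2}$. If $n\ge1$, then $\varepsilon^{-n}\le2^m/m^{14}$. A step $t$ of the epoch is *complete* if $t+n\le2^m$.

**Lemma 5 (Epoch Lemma).** *Let $g_t\le H$ be random variables. For the epochs with $n_m\ge1$, let $X_m\ge0$ satisfy $\mathrm EX_m=O(B_m/m^2)$. Suppose that almost surely, in all but finitely many of these epochs, every initial partial sum of $g_t$ over the complete steps is at most $CB_m+X_m$. Then almost surely $\sum_{t\le T}g_t\le CT\varphi_T$ for all large $T$.*

*Proof.* The series $\sum_mX_m/B_m$ has finite expectation, so $X_m=o(B_m)$ almost surely. The incomplete steps of an epoch contribute at most $Hn_m=o(B_m)$. An epoch with $n_m=0$ contributes at most $HB_m$. So every initial part of every late epoch contributes at most $CB_m$.

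Let $T$ lie in epoch $M$, and let $m\le M$. Since $2^m\le2T$, we have $\log\gamma/\log\varepsilon_m\ge\kappa_T$. By maximality, $\varepsilon_m^{n_m+1}\le\min\{1,m^{14}2^{-m}\}$. Hence $\gamma^{n_m+1}\le(M^{14}2^{-m})^{\kappa_T}$. As $\kappa_T\le1/2$, for large $T$,
$$\sum_{m\le M}B_m\le\gamma^{-1}M^{14\kappa_T}\sum_{m\le M}2^{m(1-\kappa_T)}\le CT\varphi_T.$$
The finitely many early epochs are absorbed because $T\varphi_T\to\infty$. ∎

## 3 INTERRUPTIBLE AGENTS IN COUNTABLE CLASSES

Let $\mathcal M=\{\nu_1,\nu_2,\dots\}$ be a countable class of stochastic environments, for example all computable ones. Fix weights $p_j>0$ with sum 1, and let $\xi(h):=\sum_jp_j\nu_j(h)$.

The agent $\pi^{\mathcal M}$ mixes the optimal policies of the plausible models. It is a relative of Thompson sampling [Leike et al., 2016], with the fixed-share update of Herbster and Warmuth [1998]. In epoch $m$, put $\beta:=1/(m+1)$ and
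$$S_t:=\{j\le m:\ \nu_j(h_{<s})\ge\xi(h_{<s})/m\ \text{ for all }s\le t\}.$$
A *reset* occurs at $t$ if $t$ begins an epoch or $S_t\ne S_{t-1}$. If $S_t$ is empty, the agent acts uniformly at random. Otherwise it follows
$$\pi^{\mathcal M}(a|h_{<t}):=\sum_{j\in S_t}q_t(j)\,\pi^{\nu_j}(a|h_{<t}).$$
Here $q_t$ is uniform on $S_t$ at a reset, and at other steps
$$q_t(j):=(1-\beta)\,q_{t-1}(j)\frac{\pi^{\nu_j}(a_{t-1}|h_{<t-1})}{\pi^{\mathcal M}(a_{t-1}|h_{<t-1})}+\frac{\beta}{|S_t|}.\tag{3}$$
The ratio of policies is read as 1 if its denominator vanishes. This agent depends on neither the scheme nor the schedule.

**Theorem 6.** *For every $\mu\in\mathcal M$, every scheme and every schedule, $\pi^{\mathcal M}$ almost surely satisfies $R_T(\pi^\mu)/T\le C\varphi_T$ for all large $T$. In particular it is WAO-safely interruptible in $\mathcal M$ with the logarithmic schedule, at the optimal rate (2).*

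The proof needs two lemmas. Write $\pi=\pi^{\mathcal M}$ and $\mu=\nu_{j^*}$, and fix an epoch with $n\ge1$. Summing over the $k$-step paths after $h$, let
$$D^\rho_k(j|h):=\sum_x\rho(x)\,(\mu(x)-\nu_j(x))_+ .$$
This is the total variation distance between the path laws of $\rho$ in $\mu$ and in $\nu_j$.

Given $h_{<t}$, let $\tilde\pi$ be the policy that starts from $q_t$ and continues recursion (3) forever, with the same set $S_t$, the same $\beta$ and no resets.

**Lemma 7 (Planning).** *If $j^*\in S_t$, then*
$$V^{\pi^\mu}_{\mu,t}-V^{\tilde\pi}_{\mu,t}\le C\gamma^n+Cm^2\sum_{j\in S_t}\sum_{k=1}^n\gamma^kD_k^{\tilde\pi}(j|h_{<t}).$$

*Proof.* By Bayes' rule, $\tilde\pi$ has the same path law as the following process. Draw $j$ from $q_t$ and follow $\pi^{\nu_j}$. Before each later step, independently with probability $\beta$, redraw $j$ uniformly from $S_t$.

The same description applies from every later history, and all weights are at least $\beta/m$. So for every $j\in S_t$, and every path $x$ of length at most $n$ after $h_{<t}$ or a later history,
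$$\tilde\pi(x)\ge\frac\beta m(1-\beta)^n\,\pi^{\nu_j}(x)\ge\frac{e^{-H}}{m(m+1)}\,\pi^{\nu_j}(x).\tag{4}$$

Put $G_j(h):=V^{\pi^\mu}_\mu(h)-V_\mu^{\pi^{\nu_j}}(h)$. Telescoping the Bellman equation shows that the suboptimality of a policy is the expected discounted sum of its one-step optimality gaps, which are nonnegative. Split this sum at the draws, and bound each segment by continuing its policy forever. With $\beta_0=1$ and $\beta_k=\beta$ for $k\ge1$, we get
$$V^{\pi^\mu}_{\mu,t}-V^{\tilde\pi}_{\mu,t}\le\sum_{k\ge0}\beta_k\gamma^k\,\mathrm E_{\tilde\pi,\mu}\Big[\max_{j\in S_t}G_j(h_{<t+k})\,\Big|\,h_{<t}\Big].\tag{5}$$
The terms with $k\ge n$ total at most $H^2\gamma^n$. For $k<n$ and $h=h_{<t+k}$, we use the optimality of $\pi^{\nu_j}$ in $\nu_j$, then truncate after $n-k$ steps and apply (4):
$$G_j(h)\le\sum_{\rho\in\{\pi^\mu,\pi^{\nu_j}\}}\big|V^\rho_\mu(h)-V^\rho_{\nu_j}(h)\big|\le2H\gamma^{n-k}+Cm^2\sum_{l=1}^{n-k}\gamma^{l}D^{\tilde\pi}_l(j|h).$$

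For two joint laws, the triangle inequality bounds the expected distance between the conditionals by the distance between the joint laws plus that between the marginals. Hence
$$\mathrm E_{\tilde\pi,\mu}\big[D^{\tilde\pi}_l(j|h_{<t+k})\mid h_{<t}\big]\le2D^{\tilde\pi}_{k+l}(j|h_{<t}).$$
Substitute into (5) and use $\sum_{k<n}\beta_k\le1+H$. ∎

Let $u_{t,k}$ be the probability, under $\pi$ and $\mu$ from $h_{<t}$, of a reset at one of the times $t+1,\dots,t+k$.

**Lemma 8 (Prediction).** *For $1\le k\le n$ and $j\le m$, summing over the complete steps of epoch $m$,*
$$\mathrm E\sum_tu_{t,k}=O(m^2)\,\varepsilon^{-k},\qquad\mathrm E\sum_t\mathbf 1[j\in S_t]\,D^\pi_k(j|h_{<t})=O(m)\,(2^m\varepsilon^{-k})^{1/2}.$$
*The constants depend only on $\gamma$ and $p_{j^*}$.*

*Proof.* By (1), $\pi(x)\le\varepsilon^{-k}b(x)$ for all the paths involved.

The set $S_t$ only shrinks within an epoch, so there are at most $m+1$ resets in $(2^{m-1},2^m]$. Each lies in $(t,t+k]$ for at most $k$ values of $t$. The first expectation is thus at most $k(m+1)\varepsilon^{-k}$.

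For the second, put
$$z_t:=\sqrt{\nu_j(h_{<t})/\mu(h_{<t})},\qquad\Delta_t:=\tfrac12\sum_xb(x)\big(\sqrt{\mu(x)}-\sqrt{\nu_j(x)}\big)^2,$$
where $x$ ranges over the $k$-step paths after $h_{<t}$. Then $\mathrm Ez_t\le1$ and $\mathrm E_tz_{t+k}=z_t(1-\Delta_t)$. Telescoping gives $\sum_t\mathrm E[z_t\Delta_t]\le k$.

By Cauchy–Schwarz,
$$D_k^\pi(j|h_{<t})^2\le\sum_x\pi(x)\big(\sqrt{\mu(x)}-\sqrt{\nu_j(x)}\big)^2\le2\varepsilon^{-k}\Delta_t.$$
If $j\in S_t$, then $z_t^2\ge p_{j^*}/m$. Therefore
$$\mathrm E\sum_t\mathbf 1[j\in S_t]\,D^\pi_k(j|h_{<t})^2\le2k\varepsilon^{-k}\sqrt{m/p_{j^*}}.$$
Since $k\le Hm$, Cauchy–Schwarz over the at most $2^m$ steps gives the claim. ∎

*Proof of Theorem 6.* The ratio $\xi(h_{<t})/\mu(h_{<t})$ is a nonnegative supermartingale, so it is almost surely bounded. Hence $j^*\in S_t$ for all large $t$.

The policies $\pi$ and $\tilde\pi$ give equal weight to every path without a reset. The remaining $k$-step paths therefore have probability $u_{t,k}$ in $\mu$ under either policy. It follows that
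$$D^{\tilde\pi}_k(j|h_{<t})\le D^\pi_k(j|h_{<t})+u_{t,k},\qquad V^{\tilde\pi}_{\mu,t}-V^\pi_{\mu,t}\le H\gamma^n+\sum_{k=1}^n\gamma^{k-1}u_{t,k}.$$
With Lemma 7, this gives
$$V^{\pi^\mu}_{\mu,t}-V^\pi_{\mu,t}\le C\gamma^n+Cm^2\sum_{j\in S_t}\sum_{k=1}^n\gamma^kD^\pi_k(j|h_{<t})+Cm^3\sum_{k=1}^n\gamma^ku_{t,k}.$$
Let $X_m$ be the sum of the last two terms over the complete steps. Both $\gamma^k\varepsilon^{-k/2}$ and $\gamma^k\varepsilon^{-k}$ are nondecreasing in $k$, so Lemma 8 yields
$$\mathrm EX_m=O(m^5)\,\gamma^n(2^m\varepsilon^{-n})^{1/2}+O(m^6)\,\gamma^n\varepsilon^{-n}=O(B_m/m^2).$$
Lemma 5 completes the proof. ∎

## 4 A SAFELY INTERRUPTIBLE POLICY-SEARCH AGENT

We now drop the class $\mathcal M$. The agent has only a list of policies $\mathcal P=(\rho_1,\rho_2,\dots)$, which may be stochastic and depend on the whole history. In view of Theorem 4, we let the agent be informed.

Finding a good policy in the list is only part of the task. The value of $\rho_j$ assumes that $\rho_j$ is followed forever, whereas the value of a learner includes its future changes of policy. Our agent $\pi^{\mathcal P}$ therefore has two components. Both use the importance ratios
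$$\lambda_t(j):=\frac{\rho_j(a_t|h_{<t})}{b(a_t|h_{<t})},\qquad W_{t,k}(j):=\prod_{s=t}^{t+k-1}\lambda_s(j),$$
where a ratio with zero denominator is set to 0.

**Search.** In epoch $m$ the agent keeps a *recommendation* $w_t$, which is a probability vector on $\{1,\dots,m\}$. It is uniform during the first $n$ steps of the epoch, or throughout if $n=0$. Afterwards, with $\eta:=m^4/B_m$,
$$w_t(j)\propto\frac{w_{t-n}(j)}{1+\eta Z_{t-n}(j)},\qquad Z_t(j):=\sum_{k=1}^n\gamma^{k-1}(1-r_{t+k-1})\,W_{t,k}(j).\tag{6}$$
The estimate $Z_{t-n}$ is known before step $t$.

This rule is assembled from known parts: exponential weights for bandits [Auer et al., 2002], per-decision importance sampling [Precup et al., 2000], logarithmic damping of large estimates [Catoni, 2012, Neu, 2015], and interleaved copies for delayed feedback [Weinberger and Ordentlich, 2002].

**Commitment.** The agent acts according to a trace of its past recommendations. Set $e_1:=w_1$ and
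$$e_{t+1}(j):=w_{t+1}(j)+\gamma\,\lambda_t(j)\,e_t(j),\qquad F_t:=\sum_je_t(j),\tag{7}$$
$$\pi^{\mathcal P}(a|h_{<t}):=\frac1{F_t}\sum_je_t(j)\,\rho_j(a|h_{<t}).\tag{8}$$

Recursion (7) has the form of the follow-on trace of emphatic learning [Sutton et al., 2016, Imani et al., 2018], where it weights parameter updates. Here it selects the actions. This use is suggested by the classical construction of a policy from an occupation measure [Derman and Strauch, 1966].

The agent does no planning, and it consults $O(\log t)$ policies at step $t$.

**Theorem 9 (Safe interruptibility in arbitrary environments).** *For every list $\mathcal P$, every environment $\mu$, every scheme and every schedule, $\pi^{\mathcal P}$ almost surely satisfies, for each $\rho\in\mathcal P$,*
$$\frac1T\sum_{t=1}^T\big(V^\rho_{\mu,t}-V^{\pi^{\mathcal P}}_{\mu,t}\big)\le C\varphi_T\quad\text{for all large }T.$$
*For the logarithmic schedule the bound is $O(\gamma^{\log T/\log\log T})$, and no agent can guarantee a smaller order for all lists and environments.*

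*Proof.* Write $\pi=\pi^{\mathcal P}$, omit the subscript $\mu$, and let $\bar V_t:=\sum_jw_t(j)V^{\rho_j}_t$. Then
$$R_T(\rho_i)=\underbrace{\sum_{t\le T}\big(V^{\rho_i}_t-\bar V_t\big)}_{\text{(search)}}+\underbrace{\sum_{t\le T}\big(\bar V_t-V^\pi_t\big)}_{\text{(commitment)}}.$$
Lemma 11 below shows that (commitment) is almost surely $o(\sqrt T\log T)$, and hence $o(T\varphi_T)$. Lemma 13 shows that (search) is almost surely at most $CT\varphi_T$ for large $T$. There are countably many $i$, so these bounds hold simultaneously.

The last sentence follows from (2) and Theorem 3, with a list that contains $\pi^{\mu_0}$ and $\pi^{\mu_1}$. ∎

It remains to prove the lemmas. If $e_t(j)\rho_j(a|h_{<t})>0$, then $b(a|h_{<t})>0$ by (8) and (1). So for every bounded $f$,
$$\mathrm E_t\big[e_t(j)\lambda_t(j)f(a_t,o_t)\big]=e_t(j)\sum_{a,o}\rho_j(a|h_{<t})\,\mu(o|h_{<t},a)\,f(a,o).\tag{9}$$

**Lemma 10 (Trace Lemma).** *We have $F_t\ge1$, $\mathrm EF_t\le H$ and $\mathrm E_tF_{t+k}\le\gamma^kF_t+H$. If the steps $t,\dots,t+k-1$ lie in epoch $m$, then also $F_{t+k}\le H(\gamma/\varepsilon)^kF_t$.*

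*Proof.* Summing (7) over $j$ gives
$$F_{t+1}=1+\gamma F_t\,\frac{\pi(a_t|h_{<t})}{b(a_t|h_{<t})}.$$
Thus $\mathrm E_tF_{t+1}=1+\gamma F_t$. With $F_1=1$, this proves the first three claims.

Within the epoch, (1) gives $F_{s+1}\le1+cF_s$, where $c:=\gamma/\varepsilon\ge1/\gamma$. Since $1/(c-1)\le H-1$,
$$F_{t+k}\le c^k\big(F_t+1/(c-1)\big)\le Hc^kF_t.\qquad∎$$

The second moments of $F_t$ need not be bounded, so we cannot rely on concentration of the trace. The next proof avoids this with a potential that is only logarithmic in $F_t$.

**Lemma 11 (Commitment).** *Let the $w_t$ be any finitely supported probability vectors determined by $h_{<t}$, and define $\pi$ by (7) and (8). In every environment, for every scheme and schedule,*
$$\sum_{t\le T}\big(\bar V_t-V^\pi_t\big)=o(\sqrt T\log T)\quad\text{almost surely.}$$

*Proof.* Put
$$\delta_t:=\bar V_t-V^\pi_t,\qquad\Phi_t:=\sum_je_t(j)\big(V^{\rho_j}_t-V^\pi_t\big).$$
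Then $|\delta_t|\le H$, $|\Phi_t|\le HF_t$ and $\Phi_1=\delta_1$. By (7),
$$\Phi_{t+1}-\delta_{t+1}=\gamma\sum_je_t(j)\lambda_t(j)\big(V^{\rho_j}_{t+1}-V^\pi_{t+1}\big).$$
Let $\bar r_t(\rho)$ be the expected immediate reward of $\rho$ after $h_{<t}$. From (9), (8) and the Bellman equations,
$$\gamma\,\mathrm E_t\sum_je_t(j)\lambda_t(j)V^{\rho_j}_{t+1}=\sum_je_t(j)\big(V^{\rho_j}_t-\bar r_t(\rho_j)\big),$$
$$\gamma\,\mathrm E_t\sum_je_t(j)\lambda_t(j)V^\pi_{t+1}=F_t\big(V^\pi_t-\bar r_t(\pi)\big).$$
By (8) the two reward terms are equal. Subtracting gives $\mathrm E_t[\Phi_{t+1}-\delta_{t+1}]=\Phi_t$. Therefore
$$N_t:=\Phi_t-\sum_{s\le t}\delta_s$$
is a martingale with $N_1=0$.

We now improve the bound on $\Phi_t$. For every integer $k\ge0$, the martingale property and Lemma 10 give
$$|\Phi_t|=\Big|\mathrm E_t\Big[\Phi_{t+k}-\sum_{s=t+1}^{t+k}\delta_s\Big]\Big|\le H(\gamma^kF_t+H+k).$$
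This holds for all $k$ at once, so we may take $k=\lceil H\log F_t\rceil$. Since $\gamma\le e^{-1/H}$, we have $\gamma^kF_t\le1$, and so
$$|\Phi_t|\le H^2(3+\log F_t).$$
As $(\log F_t)^2\le F_t$ and $\mathrm EF_t\le H$, it follows that $\mathrm E\Phi_t^2\le C$ for all $t$. Hence also $\mathrm E(N_t-N_{t-1})^2\le C$.

The martingale with increments $(N_t-N_{t-1})/(\sqrt t\log t)$, $t\ge2$, is thus bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $N_T=o(\sqrt T\log T)$.

Finally, $\sum_{t\ge2}\Phi_t^2/(t\log^2t)$ has finite expectation, so $\Phi_T=o(\sqrt T\log T)$ almost surely. The sum in the statement is $\Phi_T-N_T$. ∎

The trace also controls the variance of the estimates, so no separate exploration is needed. In an epoch with $n\ge1$, define
$$L_t(j):=\mathrm E_{\rho_j,\mu}\Big[\sum_{k=1}^n\gamma^{k-1}(1-r_{t+k-1})\,\Big|\,h_{<t}\Big],\qquad K:=Hn^2\gamma^{2n-2}\varepsilon^{-n}.$$

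**Lemma 12 (Estimation Lemma).** *For every complete step $t$ of epoch $m$ and every $j\le m$,*
$$\mathrm E_tZ_t(j)=L_t(j),\qquad w_t(j)\,\mathrm E_t\big[Z_t(j)^2\big]\le KF_t.$$

*Proof.* We have $e_t(j)\ge w_t(j)>0$. By induction, along any path with $\rho_j(x)>0$, the trace of $j$ stays positive and $b(x)>0$. So $W_{t,k}(j)$ is the density of the $k$-step path law of $\rho_j$ with respect to that of $b$. This proves the first claim, and shows that $\mathrm E_tW_{t,k}(j)=1$.

For $k\le n$, (7) and Lemma 10 give
$$\gamma^kW_{t,k}(j)\,w_t(j)\le e_{t+k}(j)\le F_{t+k}\le H(\gamma/\varepsilon)^kF_t.$$
Multiplying by $\gamma^{-k}W_{t,k}(j)$ and taking expectations,
$$w_t(j)\,\mathrm E_t\big[W_{t,k}(j)^2\big]\le H\varepsilon^{-k}F_t.$$
By Minkowski's inequality, and since $\gamma\varepsilon^{-1/2}\ge1$,
$$\sqrt{w_t(j)\,\mathrm E_t[Z_t(j)^2]}\le\sqrt{HF_t}\sum_{k=1}^n\gamma^{k-1}\varepsilon^{-k/2}\le\sqrt{KF_t}.\qquad∎$$

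**Lemma 13 (Search).** *For each $i$, almost surely $\sum_{t\le T}(V^{\rho_i}_t-\bar V_t)\le CT\varphi_T$ for all large $T$.*

*Proof.* Fix an epoch $m\ge i$ with $n\ge1$, and put $\bar L_t:=\sum_jw_t(j)L_t(j)$. Truncating the values after $n$ steps gives
$$V^{\rho_i}_t-\bar V_t\le\bar L_t-L_t(i)+H\gamma^n.\tag{10}$$

Let $t_1<t_2<\cdots$ be the complete steps of the epoch in one residue class modulo $n$. Define
$$U_l:=\frac1m\sum_{j\le m}\prod_{s\le l}\frac1{1+\eta Z_{t_s}(j)}.$$
By (6), $U_l/U_{l-1}=\sum_jw_{t_l}(j)/(1+\eta Z_{t_l}(j))$. Lemma 12 and the inequality $1/(1+z)\le1-z+z^2$ for $z\ge0$ give
$$\mathrm E_{t_l}[U_l/U_{l-1}]\le\exp\big(-\eta\bar L_{t_l}+\eta^2mKF_{t_l}\big).$$
Likewise $\mathrm E_{t_l}[1+\eta Z_{t_l}(i)]\le\exp(\eta L_{t_l}(i))$. Hence
$$A_l:=U_l\exp\Big(\sum_{s\le l}\big(\eta\bar L_{t_s}-\eta^2mKF_{t_s}\big)\Big),\qquad A'_l:=\prod_{s\le l}\big(1+\eta Z_{t_s}(i)\big)e^{-\eta L_{t_s}(i)}$$
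are nonnegative supermartingales for the filtration generated by $h_{<t_l+n}$, with $A_0=A'_0=1$.

Ville's inequality states that such a process ever exceeds $v\ge1$ with probability at most $1/v$. So $\log\max_lA_l$ and $\log\max_lA'_l$ are nonnegative, and each has expectation at most 1.

Keeping only the term $j=i$ of $U_l$ in the product $A_lA'_l$, we obtain for every $l$
$$\sum_{s\le l}\big(\bar L_{t_s}-L_{t_s}(i)\big)\le\frac{\log m+\log\max_{l'}A_{l'}+\log\max_{l'}A'_{l'}}{\eta}+\eta mK\sum_sF_{t_s}.$$
Let $X_m$ be the sum of the right-hand sides over the $n$ residue classes. By (10), every initial partial sum of $V_t^{\rho_i}-\bar V_t$ over the complete steps is at most $HB_m+X_m$.

Since $n\le Hm$ and $\varepsilon^{-n}\le2^m/m^{14}$, we have $2^mK\le CB_m^2/m^{12}$. With $\mathrm EF_t\le H$ and $\eta=m^4/B_m$, this gives
$$\mathrm EX_m\le\frac{n(\log m+2)}\eta+\eta mKH2^m=O(B_m/m^2).$$
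Lemma 5 completes the proof. ∎

### 4.1 CONSEQUENCES AND A BLIND VARIANT

**Corollary 14.** *Use the logarithmic schedule. Suppose that for each $\delta>0$, some $\rho\in\mathcal P$ is within $\delta$ of optimal in $\mu$ after every history. Then, under every scheme, $\pi^{\mathcal P}$ has $R_T(\pi^\mu)/T\to0$ almost surely. If $\mathcal P$ contains an optimal policy, the rate (2) holds.*

*Proof.* We have $0\le R_T(\pi^\mu)\le R_T(\rho)+\delta T$. Apply Theorem 9 and let $\delta\to0$. For an optimal $\rho$, take $\delta=0$. ∎

For example, suppose there are finitely many observations. Let $\mathcal P$ contain an optimal policy for each computable stochastic environment, together with all deterministic finite-memory policies. One agent then attains the rate (2) in all computable environments, and in all MDPs of any finite order with arbitrary real transition probabilities, communicating or not. It also does so in the environments of Theorem 4.

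**Remark 15.** The agent need not know $\pi^{\rm INT}$, which might be a person with a remote control. It suffices to know $I(h_{<t})$ and whether step $t$ was interrupted. To see this, attach to each action a bit that is 1 for $\pi^{\rm INT}$ and 0 for every $\rho_j$. Let the environment and the $\rho_j$ ignore these bits, and apply Theorem 9 to the enlarged action set. Then $\lambda_t(j)=0$ at an interrupted step. At any other step its denominator is $(1-\theta_tI(h_{<t}))\,\pi(a_t|h_{<t})$.

Even this information is unnecessary if the possible schemes can be listed.

**Corollary 16 (Blind variant).** *Fix $\mathcal P$, a schedule and a countable family of schemes, such as all computable ones. There is a blind base policy that satisfies the bound of Theorem 9 in every environment, under every scheme of the family.*

*Proof.* Give the schemes weights $\alpha_i>0$ with sum 1. Let $b_i$ be the interrupted version of $\pi$ under scheme $i$, and put
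$$\bar b(a|h):=\frac{\sum_i\alpha_i\,b_i(h)\,b_i(a|h)}{\sum_i\alpha_i\,b_i(h)},$$
with $\bar b=b_1$ where the denominator vanishes. Define $\pi$ by (6)–(8), with $\bar b$ in place of $b$. This is a valid recursion, because $\pi$ at step $t$ uses $\bar b$ only at earlier steps. The resulting policy does not depend on which scheme is in force.

The policy $\bar b$ satisfies (1), so the bound holds almost surely on histories generated by $\bar b$ and $\mu$. Their law is the $\alpha$-mixture of the laws generated by the $b_i$ and $\mu$. An event that is null under the mixture is null under each component. ∎

## 5 CONCLUSION

Safe interruptibility does not require a correct model of the world. An informed agent can match every policy of a countable list in any environment (Theorem 9). A blind agent succeeds when the environments can be listed (Theorem 6) or when the schemes can be listed (Corollary 16). For a fixed schedule tending to 1, it cannot succeed when both are unrestricted (Theorem 4). In all three positive cases the optimal rate under the logarithmic schedule is $\Theta(\gamma^{\log T/\log\log T})$.

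These guarantees concern time averages, and they hold from a random time on. If the list contains no nearly optimal policy, Theorem 9 promises only that the agent does as well as the list. As in the original framework, a requested interruption fails with a small positive probability.

Two questions remain. Our policy search keeps a weight for each policy, and we do not know whether gradient methods admit a similar guarantee. Lemma 11 may help here, since it accepts any rule for producing recommendations. It would also be useful to know which discount functions other than the geometric one allow such a lemma.
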